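\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Uniform Concentration from Product Moments:\\
the Optimal Error Term and a Constructive Version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $[0,1]$-valued random variables satisfy
$\IE[\prod_{i\in S}X_i]\le c^{|S|}$ for all index sets $S$, then their
sum obeys Chernoff's upper tail bound. We extend this theorem from one sum
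to the maximum of an arbitrary family of sums with weights in $[0,1]$.
Let $m$ be the largest mean and $w$ the Rademacher complexity of the
family, both under independent sampling at rate $c$. We show that
Chernoff's bound holds for the maximum, with its exact exponent, once the
mean is replaced by $m+O(m^{1/3}w^{2/3}+w)$. This error term is optimal
among those that depend only on $m$ and $w$. For independent variables,
the error is $O(w)$.

We also give a constructive version, at the cost of polylogarithmic
factors in the error term and a constant factor in the exponent. Suppose
that the maximum exceeds this weaker bound with probability $\alpha$.
Given samples and a linear optimization oracle for the family, our
algorithm finds a positively correlated set of variables in time
polynomial in $1/\alpha$ and the number of variables.
\end{abstract}

\section{Introduction}

Many applications of the law of large numbers need it in a \emph{uniform}
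form, in which a large family of weighted sums of the same random
variables is controlled simultaneously. Examples are the cuts of a
sampled graph, the empirical errors of a class of predictors, and the
quadratic forms of a random matrix. A union bound is often too crude for
this purpose. For independent variables, the uniform error is instead
governed by the \emph{Rademacher complexity} of the family; see
\cite{LT} and \cite{Tal21}.

For the upper tail of a single sum, much less than independence is
needed. It is enough that no product of the variables has a larger
expectation than it would have under independence; see \cite{SSS},
\cite{PS}, and, for recent applications, \cite{SSV}. \cite{IK} made this
statement \emph{constructive}: from samples of Boolean variables whose
sum is too often large, their algorithm extracts a set of variables that
violates the product-moment condition. \cite{MS} carried the algorithm
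and the exact bound over to real-valued variables.

We ask what remains of these two results when the sum may be chosen from
a family after the variables have been seen. The difficulty is that the
hypothesis is one-sided. Uniform bounds are usually proved by comparing
nearby members of the family, but their differences have weights of both
signs, and the hypothesis gives no control over lower tails.

We show that, for weights in $[0,1]$, the upper half of the uniform law
nevertheless survives, together with Chernoff's exponent. Its speed,
however, changes. Where the Rademacher complexity guarantees a small
relative error $R$ for independent variables, it guarantees
$O(R^{2/3})$ under the product-moment condition
(Theorem~\ref{thm:main}), and this is best possible in general
(Theorem~\ref{thm:lower}). We then give a second proof, which loses
polylogarithmic factors and a constant in the exponent. It yields a
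polynomial-time algorithm for every family over which linear functions
can be optimized efficiently (Theorem~\ref{thm:alg}).

\section{The Uniform Impagliazzo-Kabanets Theorem}\label{sec:main}

Throughout, $c\in(0,1)$, $[n]:=\{1,\dots,n\}$, and $X=(X_1,\dots,X_n)$ is
a random vector in $[0,1]^n$. The \emph{product-moment condition} is
\begin{equation}\label{eq:mom}
\IE\Big[\prod_{i\in S}X_i\Big]\le c^{|S|},\qquad\text{for all }S\subseteq[n].
\end{equation}
We identify sets with their indicator vectors and write $\one$ for the
all-ones vector. The letter $C$ denotes absolute constants, and
$D(q\,\|\,c):=q\ln(q/c)+(1-q)\ln((1-q)/(1-c))$. Let $W^p$ be a vector of
$n$ independent Bernoulli$(p)$ variables, and let
$\varepsilon_1,\dots,\varepsilon_n$ be uniform signs, independent of each
other and of $W^p$. The Rademacher complexity of a compact set
$U\subseteq\IR^n$ at rate $p$ is
\[
w_p(U):=\IE\Big[\max_{u\in U}\sum_{i=1}^n\varepsilon_iW^p_iu_i\Big].
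\]
We fix a nonempty compact set $\cV\subseteq[0,1]^n$ of weight vectors,
and we put
\[
f(x):=\max_{v\in\cV}\ip{v}{x},\qquad m:=f(c\one),\qquad w:=w_c(\cV).
\]
For independent variables, symmetrization gives $\IE[f(W^c)]\le m+2w$.

Boolean vectors satisfying \eqref{eq:mom} are the \emph{spread} measures
of \cite{Tal10}, and the closest earlier results use that language. The
selector process theorem of \cite{PP} implies that, for such vectors,
$f(X)$ has a median of at most $C\,\IE[f(W^c)]$; see also \cite{BMM}.
Because of the factor $C$, this does not give a law of large numbers.
Building on \cite{Li}, \cite{FW} recently proved Talagrand's conjecture
that a random thinning of a spread measure is dominated by a product
measure; see also \cite{PT}. In the form of Lemma~\ref{lem:thin} below,
this readily gives $\IE[f(X)]\le m+C(\sqrt{mw}+w)$. Our first theorem
gives the optimal error term, together with the tail bound of the scalar
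case.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose
that $X$ satisfies \eqref{eq:mom}, and set
\[
\Delta:=C_0\big(m^{1/3}w^{2/3}+w\big),\qquad N:=(m+\Delta)/c.
\]
Then
\begin{equation}\label{eq:mean}
\IE\Big[\max_{v\in\cV}\ip{v}{X-c\one}\Big]\le\Delta,
\end{equation}
and, for every $t\in[0,1-c]$,
\begin{equation}\label{eq:tail}
\IP\big(f(X)\ge(c+t)N\big)\le e^{-D(c+t\,\|\,c)N}.
\end{equation}
\end{theorem}

\begin{remark}
For $\cV=\{\one\}$, we have $w=0$ and $N=n$, so \eqref{eq:tail} is the
bound of \citet[Theorem~2.1]{MS} for $[0,1]$-valued variables and a common
constant $c$. Unequal constants $c_i=k_ic$, with positive integers $k_i$,
reduce to our setting. Replace coordinate $i$ by $k_i$ copies, each with
weight $v_i$, and give the value $X_i$ to a random copy and $0$ to the
others. The complexity $w$ is then that of the enlarged family.
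\end{remark}

\begin{remark}\label{rem:matrix}
Let $0\preceq M_i\preceq I$ be symmetric $d\times d$ matrices, and let
$\cV$ consist of the vectors $(u^{\mathsf T}M_iu)_{i\in[n]}$ with
$\|u\|_2=1$. Then $f(X)=\|\sum_iX_iM_i\|$, and the matrix Bernstein
inequality \citep{Tropp} gives $w\le C(\sqrt{m\ln(2d)}+\ln(2d))$. Thus
\eqref{eq:tail} is a matrix Chernoff bound with
$\Delta\le C(m^{2/3}\ln^{1/3}(2d)+\ln(2d))$. The lack of such bounds under
negative correlation was pointed out by \cite{HO}. We do not claim that
this value of $\Delta$ is optimal for matrices.
\end{remark}

The proof has three steps. First, we run the random experiment of
\cite{MS}: we round $X$ to a Boolean vector and keep about a
$\delta$-fraction of its entries. The result can be compared with an
independent sample, at the price of a factor $1+\delta$ in the mean.
Second, we split each weight vector into two parts. The fluctuations of
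the first part shrink by a factor $\sqrt\delta$ under subsampling, and
the second part is small enough that it need not be centered. This gives
the error $\delta m+Cw/\sqrt\delta$, and hence \eqref{eq:mean}. Third, we
obtain \eqref{eq:tail} by applying \eqref{eq:mean} to a one-parameter
family of reweightings of $X$.

We use some standard facts about $w_p(U)$; see \citet[Chapters~4
and~6]{LT}. It is nondecreasing in $p$, and it does not change if $U$ is
translated or replaced by its convex hull. It does not increase if
$1$-Lipschitz functions $\varphi_1,\dots,\varphi_n$ are applied to the
coordinates. Together with symmetrization, this gives, for either choice
of sign,
\begin{equation}\label{eq:sym}
\IE\Big[\max_{u\in U}\ \pm\sum_{i=1}^n(W^p_i-p)\varphi_i(u_i)\Big]\le 2w_p(U).
\end{equation}

Let $Y_i\sim\text{Bernoulli}(X_i)$ be conditionally independent given
$X$, so that
\begin{equation}\label{eq:round}
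\IP(S\subseteq Y)=\IE\Big[\prod_{i\in S}X_i\Big].
\end{equation}
Fix $\delta\in(0,1]$, and let $J$ contain each element of $Y$
independently with probability $\lambda:=\delta/(1+\delta)$. The first
lemma is a form of the thinning theorem of \cite{FW}. Its proof uses the
Fourier method of \cite{Li} in a second moment form, as in \cite{PT}. We
claim no novelty for it, and include it because we need the constants.

\begin{lemma}\label{lem:thin}
If $X$ satisfies \eqref{eq:mom}, then $\IE[\psi(J)]\le\IE[\psi(W^{\delta c})]$
for every nondecreasing $\psi\colon\{0,1\}^n\to\IR$.
\end{lemma}

\begin{proof}
Set $p:=\delta c/(1+\delta c)\le\delta c$ and $W:=W^p$. Let $\cD$ be a
nonempty family that is closed under taking subsets, and let
$\beta:=\IP(W\in\cD)$. It suffices to show that $\IP(J\in\cD)\ge\beta$.
Define
\[
h(S):=\IE\Big[1_{\cD}(W)\prod_{i\in S}(1-W_i/p)\Big]=\sum_{R\subseteq S}g(R),
\qquad g(R):=(-1/p)^{|R|}\,\IP(R\subseteq W\in\cD).
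\]
Note that $g$ vanishes outside $\cD$. The products in the definition of
$h$ form an orthogonal basis with squared norms $(\delta c)^{-|S|}$, so
Parseval's identity gives $\sum_S(\delta c)^{|S|}h(S)^2=\beta$.

Now put $\zeta_i:=\delta(1-J_i/\lambda)$ and
\[
F:=\sum_{S\subseteq Y}h(S)\prod_{i\in S}\zeta_i
=\sum_{R\subseteq Y}g(R)\prod_{i\in R}\zeta_i\prod_{i\in Y\setminus R}(1+\zeta_i).
\]
We have $\zeta_i=-1$ for $i\in J$. Hence a term on the right can be
nonzero only if $J\subseteq R\in\cD$, and $F=0$ unless $J\in\cD$. Given
$Y$, the $\zeta_i$ with $i\in Y$ are independent, with mean $0$ and
variance $\delta$. Therefore $\IE[F]=h(\emptyset)=\beta$ and, by
\eqref{eq:mom} and \eqref{eq:round},
\[
\IE[F^2]=\sum_S\IP(S\subseteq Y)\,\delta^{|S|}h(S)^2\le\beta.
\]
The Cauchy-Schwarz inequality gives $\beta^2\le\beta\,\IP(J\in\cD)$, as
claimed.
\end{proof}

Since $\IE[J\mid X]=\lambda X$ and $\lambda(1+\delta)=\delta$, Jensen's
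inequality and Lemma~\ref{lem:thin} show that every finite set $U$ of
\emph{nonnegative} vectors satisfies
\begin{align}
\IE\Big[\max_{u\in U}\ip{u}{X-(1+\delta)c\one}\Big]
&\le\frac2\delta\,\IE\Big[\max_{u\in U}\ip{u}{W^{\delta c}-\delta c\one}\Big],
\label{eq:cent}\\
\IE\Big[\max_{u\in U}\ip{u}{X+2c\one}\Big]
&\le7\,\IE\Big[\max_{u\in U}\ip{u}{W^{c/2}}\Big].\label{eq:uncent}
\end{align}
For \eqref{eq:uncent}, we used the lemma with $\delta=1/2$ and
$\lambda=1/3$, as well as $2c\one=4\,\IE[W^{c/2}]$.

Applied directly to $\cV$, inequality \eqref{eq:cent} gives only the bound
$4w/\delta$, because $w_{\delta c}(\cV)$ may be almost as large as $w$. To
isolate the part of $\cV$ that causes this, we use the decomposition
theorem of \cite{BM}; see \citet[Section~11.12]{Tal21}. Recall that
$\gamma_j(U,d)$ is the infimum of
$\sup_{u\in U}\sum_{k\ge0}2^{k/j}\operatorname{diam}_d(A_k(u))$ over all
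nested sequences of partitions of $U$ with one cell at level $0$ and at
most $2^{2^k}$ cells at level $k$. Here, $A_k(u)$ is the cell of $u$ at
level $k$.

\begin{theorem}[Bednorz and Martynek]\label{thm:BM}
Let $U\subseteq\IR^n$ be finite, and let $0<p\le1/2$. There are sets
$U_1,U_2\subseteq\IR^n$ with $U\subseteq U_1+U_2$ and
\[
\sqrt p\,\gamma_2(U_1,\ell_2)+\gamma_1(U_1,\ell_\infty)
+\IE\Big[\sup_{u\in U_2}\ip{|u|}{W^p}\Big]
\le C\,\IE\Big[\max_{u\in U}|\ip{u}{W^p-p\one}|\Big],
\]
where $|u|$ is taken coordinatewise.
\end{theorem}

We combine this with the usual truncation of chaining increments, at a
level that depends on $\delta$.

\begin{lemma}\label{lem:split}
Let $\cV$ be finite. Every $v\in\cV$ can be written as $v=a(v)+b(v)$ in
such a way that
\[
w_{\delta c}\big(a(\cV)\big)\le C\sqrt\delta\,w
\qquad\text{and}\qquad
\IE\Big[\max_{v\in\cV}\ip{|b(v)|}{W^{c/2}}\Big]\le\frac{Cw}{\sqrt\delta}.
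\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:BM} with $p=c/2$ to a translate of $\cV$ that
contains $0$. By \eqref{eq:sym}, the expectation on the right-hand side is
at most $4w$. We may take $U_1$ and $U_2$ to be finite. Intersect nearly
optimal partitions for $\gamma_2$ and $\gamma_1$, choose a point in each
cell, and take the differences between consecutive levels. This writes
each $v\in\cV$ as a finite sum
\[
v=v_*+u(v)+\sum_{k\ge1}d_k(v),
\]
where $v_*$ is fixed, $u(v)\in U_2$, the map $d_k$ takes at most
$2^{2^{k+1}}$ values, and
\begin{equation}\label{eq:chain}
\sum_{k\ge1}\Big(2^{k/2}\sqrt c\,\|d_k(v)\|_2+2^k\|d_k(v)\|_\infty\Big)\le Cw.
\end{equation}
Write $d_k=d_k'+d_k''$, where $d_k'$ keeps the coordinates of absolute
value at most $2^{-k/2}\sqrt{\delta c}\,\|d_k\|_2$ and $d_k''$ keeps the
others. Then
\begin{equation}\label{eq:trunc}
2^k\|d_k'\|_\infty\le\sqrt\delta\,2^{k/2}\sqrt c\,\|d_k\|_2,
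\qquad
c\|d_k''\|_1\le\frac{1}{\sqrt\delta}\,2^{k/2}\sqrt c\,\|d_k\|_2.
\end{equation}
We set $a:=v_*+\sum_kd_k'$ and $b:=u+\sum_kd_k''$.

Let $Z$ have independent centered coordinates in $[-1,1]$, each of
variance at most $q$, and let $x_k\colon\cV\to\IR^n$ take at most
$2^{2^{k+1}}$ values. For fixed $k$, $v$, and $s\ge0$, Bernstein's
inequality shows that
\[
\ip{x_k(v)}{Z}\le(3+s)\big(2^{k/2}\sqrt q\,\|x_k(v)\|_2+2^k\|x_k(v)\|_\infty\big)
\]
fails with probability at most $e^{-(3+s)2^k}$. Summed over all $k\ge1$
and all values of $x_k$, these probabilities are at most $e^{-s}$.
Integrating over $s$, we get
\begin{equation}\label{eq:max}
\IE\Big[\max_v\sum_k\ip{x_k(v)}{Z}\Big]
\le4\max_v\sum_k\big(2^{k/2}\sqrt q\,\|x_k(v)\|_2+2^k\|x_k(v)\|_\infty\big).
\end{equation}

For the first claim, take $x_k=d_k'$, $Z_i=\varepsilon_iW_i^{\delta c}$,
and $q=\delta c$. By \eqref{eq:chain} and \eqref{eq:trunc}, the right-hand
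side of \eqref{eq:max} is at most $C\sqrt\delta\,w$.

For the second claim, take $x_k=|d_k''|$, $Z=W^{c/2}-(c/2)\one$, and
$q=c$. Now the right-hand side of \eqref{eq:max} is at most $Cw$. Undoing
the centering adds $(c/2)\sum_k\|d_k''\|_1\le Cw/\sqrt\delta$, and the
term $|u(v)|$ adds at most $Cw$, by Theorem~\ref{thm:BM}.
\end{proof}

The two parts can now be estimated at two different sampling rates.

\begin{lemma}\label{lem:offset}
If $X$ satisfies \eqref{eq:mom}, then for every $\delta\in(0,1]$,
\[
\IE\Big[\max_{v\in\cV}\ip{v}{X-(1+\delta)c\one}\Big]\le\frac{Cw}{\sqrt\delta}.
\]
\end{lemma}

\begin{proof}
By approximation, we may assume that $\cV$ is finite. Let $a^+$ be the
coordinatewise positive part of $a$. As $v\ge0$, we have
$|v-a^+(v)|\le|b(v)|$. Thus,
\begin{align*}
&\IE\Big[\max_v\ip{v}{X-(1+\delta)c\one}\Big]\\
&\le\IE\Big[\max_v\ip{a^+}{X-(1+\delta)c\one}\Big]
+\IE\Big[\max_v\ip{|b|}{X+2c\one}\Big]
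&&\text{($\delta\le1$)}\\
&\le\frac2\delta\,\IE\Big[\max_v\ip{a^+}{W^{\delta c}-\delta c\one}\Big]
+7\,\IE\Big[\max_v\ip{|b|}{W^{c/2}}\Big]
&&\text{(by \eqref{eq:cent} and \eqref{eq:uncent})}\\
&\le\frac4\delta\,w_{\delta c}\big(a(\cV)\big)
+7\,\IE\Big[\max_v\ip{|b|}{W^{c/2}}\Big]
&&\text{(by \eqref{eq:sym})}\\
&\le Cw/\sqrt\delta,
&&\text{(Lemma~\ref{lem:split})}
\end{align*}
as desired.
\end{proof}

By Lemma~\ref{lem:offset}, the left-hand side of \eqref{eq:mean} is at
most $\delta m+Cw/\sqrt\delta$. We take $\delta=(w/m)^{2/3}$ if $0<w<m$,
we take $\delta=1$ if $w\ge m$, and we let $\delta\to0$ if $w=0$. This
proves \eqref{eq:mean}.

We turn to \eqref{eq:tail}. Set $q:=c+t$ and $\cE:=\{f(X)\ge qN\}$, and
assume that $\IP(\cE)>0$. For $S\subseteq[n]$ and $\theta\in[c,q]$, define
\[
\pi(S):=\IE\Big[1_{\cE}\prod_{i\in S}X_i\Big],\qquad
\Phi(\theta):=\max_{S:\,\pi(S)>0}\big(\ln\pi(S)-|S|\ln\theta\big).
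\]
Passing to a maximizing set restores the product-moment condition. This
device is familiar from the study of sunflowers \citep{ALWZ}. We use it
for all $\theta$ at once.

\begin{lemma}\label{lem:size}
If $\theta\in[c,q)$ and $S$ attains the maximum in $\Phi(\theta)$, then
$|S|\ge N(q-\theta)/(1-\theta)$.
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the probability measure with density
$1_{\cE}\prod_{i\in S}X_i/\pi(S)$. Let $X'$ be the vector $(c/\theta)X$
with its coordinates in $S$ set to $0$. For $R$ disjoint from $S$, the
choice of $S$ gives $\pi(S\cup R)\le\theta^{|R|}\pi(S)$. Hence $X'$
satisfies \eqref{eq:mom} under $\mathbb Q$. For $v\in\cV$, let $v'$ be $v$
with its coordinates in $S$ set to $0$. Then
\begin{align*}
\ip{v}{X}
&\le\sum_{i\in S}v_i+\theta\sum_{i\notin S}v_i+\frac\theta c\ip{v'}{X'-c\one}
&&\text{($X_i\le1$)}\\
&\le(1-\theta)|S|+\frac\theta c\big(m+\ip{v'}{X'-c\one}\big).
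&&\text{($v_i\le1$ and $c\|v\|_1\le m$)}
\end{align*}
Replacing $\cV$ by $\{v'\mid v\in\cV\}$ increases neither $m$ nor $w$. We
maximize over $v$, take expectations under $\mathbb Q$, and apply
\eqref{eq:mean}. Since $\mathbb Q(\cE)=1$, this gives
$qN\le(1-\theta)|S|+\theta N$.
\end{proof}

The function $\Phi$ is continuous, and outside a finite set of points its
derivative is $-|S|/\theta$, where $S$ is a maximizing set. Moreover,
$\Phi(c)\le0$ by \eqref{eq:mom}, and $\Phi(q)\ge\ln\pi(\emptyset)$. By
Lemma~\ref{lem:size},
\[
\ln\IP(\cE)\le\Phi(q)-\Phi(c)
\le-N\int_c^q\frac{q-\theta}{\theta(1-\theta)}\,d\theta=-N\,D(q\,\|\,c).
\]
This proves \eqref{eq:tail}, and with it Theorem~\ref{thm:main}.

\section{Optimality of the Error Term}

The next theorem shows that the exponent $2/3$ is necessary. It also
exhibits a loss for families of bounded VC dimension. For these, chaining
gives the error $O(\sqrt n)$ under independence \citep{Dudley}. Under
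\eqref{eq:mom}, the weaker estimate $O(\sqrt{n\ln n})$, which follows from
the Sauer-Shelah lemma and a union bound, cannot be improved.

\begin{theorem}\label{thm:lower}
Let $c=1/2$, and let $n$ be even. In each of the following cases, there
are a family $\cV\subseteq\{0,1\}^n$ and a Boolean vector $X$ satisfying
\eqref{eq:mom} such that $f(X)=m+r$ with probability~$1$.
\begin{enumerate}
\item[(i)] The number $r$ is any integer with $\sqrt{n\ln n}\le r\le n/16$.
Here, $3n/8\le m\le n/2$ and $w\le13\,r^{3/2}n^{-1/2}$. In particular,
$r\ge(m^{1/3}w^{2/3}+w)/8$.
\item[(ii)] The number $n$ is sufficiently large, and
$r=\lceil\sqrt{n\ln n}\,\rceil$. Here, $\cV$ has VC dimension less than
$100$.
\end{enumerate}
\end{theorem}

In (i), we have $w/m\to0$ whenever $r/n\to0$. Thus, the term
$m^{1/3}w^{2/3}$ is needed even when the independent uniform law is
arbitrarily accurate.

\begin{proof}
The idea is that $X$ avoids a small random set and is slightly too dense
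on its complement. Let $b$ be even, with $4r\le b\le n/4$. Set
$\ell:=(n-b)/2+r$ and $M:=\lceil n^3e^{16r^2/n}\rceil$. Choose independent
uniform $b$-subsets $B_1,\dots,B_M$ of $[n]$, and let $\cV$ consist of
their complements. Given these sets, we generate $X$ by choosing
$j\in[M]$ uniformly and then a uniform $\ell$-subset of
$[n]\setminus B_j$. Then $m=(n-b)/2$ and $f(X)=\ell=m+r$.

To check \eqref{eq:mom}, fix $S$ with $1\le|S|\le\ell$; larger sets are
never contained in $X$. The quantity $2^{|S|}\IP(S\subseteq X)$ is the
average of the $M$ independent variables
\[
\rho_j:=1_{\{S\cap B_j=\emptyset\}}\prod_{i=0}^{|S|-1}\frac{2(\ell-i)}{n-b-i}
=1_{\{S\cap B_j=\emptyset\}}\prod_{i=0}^{|S|-1}\Big(1+\frac{2r-i}{n-b-i}\Big).
\]
At most $2r$ factors exceed $1$, and these are at most $1+4r/n$. Hence
$0\le\rho_j\le e^{8r^2/n}$. A uniform $\ell$-subset of the complement of a
uniform $b$-set is a uniform $\ell$-subset of $[n]$, so
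$\IE[\rho_j]\le(2\ell/n)^{|S|}\le1-2/n$. By Hoeffding's inequality, the
average exceeds $1$ with probability at most
$\exp(-8Mn^{-2}e^{-16r^2/n})\le e^{-8n}$. A union bound over $S$ shows
that \eqref{eq:mom} holds with probability at least $1-e^{-7n}$ over the
choice of the $B_j$.

For (i), take $b=4r$. Then $\ln M\le20r^2/n$. By translation invariance
and symmetry, $w$ is the expected maximum of $M$ sums of at most $b$
random signs each. Thus $w\le\sqrt{2b\ln M}\le13\,r^{3/2}n^{-1/2}$. It
follows that $m^{1/3}w^{2/3}\le4.5\,r$ and $w\le3.5\,r$.

For (ii), take $b=2\lfloor n^{3/4}/2\rfloor$. For large $n$, we have
$M\le n^{20}$. With $k=85$, the probability that some $k$-set lies in at
least $k$ of the $B_j$ is at most $n^kM^kn^{-k^2/4}=o(1)$. On the other
hand, if $\cV$ shatters a set of size $k+7$, then each of its $k$-subsets
lies in at least $2^7>k$ of the $B_j$. Hence, for some choice of the
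$B_j$, condition \eqref{eq:mom} holds and the VC dimension is less than
$92$.
\end{proof}

\section{Algorithmic Implications}

The proof in Section~\ref{sec:main} does not indicate how to find a set
that violates \eqref{eq:mom}. We now give a different argument, which uses
neither Lemma~\ref{lem:thin} nor Theorem~\ref{thm:BM}. The family $\cV$ is
accessed through a \emph{linear optimization oracle}, that is, a fixed
measurable map that sends each $x\in\IR^n$ to a maximizer of $\ip{v}{x}$
over $\cV$. In Remark~\ref{rem:matrix}, this is an eigenvector
computation. Oracle calls, operations on real numbers, and draws of
Bernoulli and Gaussian variables count as one step each. We call
$S\subseteq[n]$ a \emph{witness} if
\[
\IE\Big[\prod_{i\in S}X_i\Big]>2c^{|S|}.
\]

\begin{theorem}\label{thm:alg}
There are an absolute constant $C_1$ and a randomized algorithm with the
following property. Let $X$ be any random vector in $[0,1]^n$. Let
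$\alpha,\delta\in(0,1]$, $\eta\in(0,1/2]$, and $\bar w\ge\max\{w,1\}$, and
suppose that
\begin{equation}\label{eq:bad}
\IP\bigg(f(X)\ge(1+\delta)m+C_1\Big(\frac{\bar w\ln^3(2n)}{\eta\sqrt\delta}
+\frac1\delta\ln\frac n{\alpha\eta}\Big)\bigg)\ge\alpha.
\end{equation}
Given $n,c,\alpha,\delta,\eta,\bar w$, a linear optimization oracle for
$\cV$, and $O(\alpha^{-1}\ln(1/\eta))$ independent samples of $X$, the
algorithm runs in time $\operatorname{poly}(n)\,\alpha^{-1}\ln(1/\eta)$
and outputs a witness with probability at least $1-\eta$.
\end{theorem}

\begin{remark}
For fixed $\eta$ and a suitable $\delta$, condition \eqref{eq:bad} asks
for an excess over $m$ of order
\[
\big(m^{1/3}\bar w^{2/3}+\bar w\big)\ln^3(2n)+\sqrt{m\ln(2n/\alpha)}+\ln(2n/\alpha).
\]
By Theorem~\ref{thm:lower}, the first term is needed, up to the
logarithmic factor, for a witness even to exist. We do not know whether
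this factor can be removed. For a single sum, the algorithms of \cite{IK}
and \cite{MS} take time $\operatorname{poly}(\alpha^{-1/(ct)},n)$, but they
retain the exact exponent and guarantee an additive gap. Our gap is
multiplicative, and our algorithm does not verify its output.
\end{remark}

The algorithm draws a sample $y$ for which some $v\in\cV$ has a large
sum. It then tries to write $v$ as a positive combination of sets
$B_1,B_2,\dots$, digit by digit, using only noisy observations of $v$.
The noise ensures that these sets reveal little about $y$. Either $y$ is
too dense in some $B_k$, or $y$ contains many coordinates at which the
estimate of $v$ fails. Each case yields a witness. The analysis
compares the law of a set drawn from $y$ with a reference measure that
does not depend on $y$, in the spirit of the planting argument of
\cite{MNSZ}.

We use the parameters
\[
L:=\lceil4\ln(2n)\rceil,\quad
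A:=\frac{32L\bar w}{\eta\sqrt\delta},\quad
s:=\ln\frac{32L}{\alpha\eta},\quad
\Gamma:=200\Big(L^2A+\frac s\delta\Big),
\]
and, for $k\in[L]$,
\[
\tau_k:=\frac14\Big(\frac34\Big)^{k-1},\quad
\sigma_k:=\frac{\tau_k}{\sqrt{\delta L}},\quad
h_k:=\frac{\delta A}{\tau_k}+s,\quad
\varphi_k(x):=\max\{|x|-\tau_k/2,\,0\}.
\]
We choose $C_1$ so that \eqref{eq:bad} implies
$\IP(f(X)\ge(1+\delta)m+\Gamma)\ge\alpha$. Let $K$ be the convex hull of
$\cV$, and write $\|x\|_W^2:=\sum_{i\in W}x_i^2$. The algorithm is as
follows.

\begin{enumerate}
\item Draw up to $\lceil(2/\alpha)\ln(4/\eta)\rceil$ samples of the
Boolean vector $Y$ from \eqref{eq:round}. Let $y$ be the first one with
$f(y)\ge(1+\delta/2)m+\Gamma/2$, and fail if there is none. Let $v$ be the
answer of the oracle on $y$.
\item Draw $W\sim W^c$, and set $u^0:=0$.
\item For $k=1,\dots,L$, do the following.
\begin{enumerate}
\item Set $z^k:=(v_i+\sigma_kG^k_i)_{i\in W}$, with fresh standard
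Gaussians $G^k_i$. From $W$ and $z^k$ alone, compute $\hat v^k\in K$ that
minimizes $\|z^k-\hat v^k\|_W^2$ up to an additive error $\tau_k$. Set
\begin{align*}
B_k&:=\{i\mid\hat v^k_i-u^{k-1}_i\ge2\tau_k\},&
u^k&:=u^{k-1}+\tau_k1_{B_k},\\
E_k&:=\{i\mid|v_i-\hat v^k_i|>\tau_k\},&
e_k&:=c\sum_{i=1}^n\varphi_k(v_i-\hat v^k_i).
\end{align*}
\item If $|y\cap B_k|\ge(1+\delta/2)c|B_k|+3h_k/\delta$, keep each element
of $y\cap B_k$ independently with probability $\delta/(2+\delta)$, output
the resulting set, and stop.
\item If $e_k\le A$ and $|y\cap E_k|\ge2h_k+14LA/\tau_k$, output
$y\cap E_k$ and stop.
\end{enumerate}
\end{enumerate}

In Step~3(a), we run $\lceil4n/\tau_k\rceil$ iterations of the Frank-Wolfe
method, starting from a fixed point of $\cV$. Each iteration makes one
oracle call, and the error after $j$ iterations is at most $4n/(j+2)$
\citep[Theorem~1]{Jaggi}. Since $1/\tau_L$ is polynomial in $n$, the
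running time is as stated. We first show that the algorithm is likely to
produce an output.

\begin{lemma}\label{lem:output}
With probability at least $1-3\eta/8$, the algorithm outputs a set.
\end{lemma}

\begin{proof}
Condition on $X$, and consider a weight vector that attains $f(X)$. Its
inner product with $Y$ has mean $f(X)$ and variance at most $f(X)$. By
Chebyshev's inequality, with probability at least $1/2$,
\[
f(Y)\ge f(X)-\sqrt{2f(X)}\ge(1-\delta/8)f(X)-4/\delta.
\]
Hence each sample in Step~1 is accepted with probability at least
$\alpha/2$, and Step~1 fails with probability at most $\eta/4$.

Now fix $y$, and therefore $v$. For the analysis, we carry out Step~3(a)
for all $k\in[L]$. With independent standard Gaussians $G_i$, let
\[
g(W):=\IE\Big[\max_{x\in K}\sum_{i\in W}G_ix_i\;\Big|\;W\Big]\ge0.
\]
Conditioning on the $|G_i|$ and using contraction, we get
\begin{equation}\label{eq:gauss}
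\IE[g(W)]\le w\,\IE\big[\max_i|G_i|\big]\le\sqrt L\,w.
\end{equation}
Since $v\in K$, the choice of $\hat v^k$ gives
$\|\hat v^k-v\|_W^2\le2\sigma_k\sum_{i\in W}G^k_i(\hat v^k_i-v_i)+\tau_k$.
Thus,
\begin{align*}
\IE[e_k]
&\le\IE\Big[\sum_{i\in W}\varphi_k(v_i-\hat v^k_i)\Big]+2w
&&\text{(by \eqref{eq:sym}, with $U=K$)}\\
&\le\frac{\IE\big[\|\hat v^k-v\|_W^2\big]}{2\tau_k}+2w
&&\text{($\varphi_k(x)\le x^2/(2\tau_k)$)}\\
&\le\frac w{\sqrt\delta}+\frac12+2w\le\frac{4\bar w}{\sqrt\delta}.
&&\text{(by \eqref{eq:gauss}, definition of $\sigma_k$)}
\end{align*}
By Markov's inequality, $\sum_ke_k\le A$ with probability at least
$1-\eta/8$. We claim that, in this case, one of the tests in Steps~3(b)
and~3(c) succeeds.

Consider a coordinate $i$ and its residuals $\rho_k:=v_i-u^k_i$. We have
$\rho_0\in[0,4\tau_1]$. Suppose that $\rho_{k-1}\in[0,4\tau_k]$ and
$i\notin E_k$. If $i\in B_k$, then $\rho_{k-1}\ge\tau_k$, and if
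$i\notin B_k$, then $\rho_{k-1}<3\tau_k$. Either way,
$\rho_k\in[0,3\tau_k]$, and $3\tau_k=4\tau_{k+1}$ for $k<L$. If $k$ is
the first level with $i\in E_k$, then $|\rho_L|\le4\tau_k$, because
$\sum_{j\ge k}\tau_j\le4\tau_k$. Since $3\tau_L\le1/(2n)$, we conclude
that
\begin{equation}\label{eq:digits}
\Big|v_i-\sum_{k=1}^L\tau_k1_{B_k}(i)\Big|
\le\frac1{2n}+4\sum_{k=1}^L\tau_k1_{E_k}(i).
\end{equation}
Note also that $\tau_kc|E_k|\le2e_k$ and $\sum_k\tau_kh_k\le\delta LA+s$.
If all tests failed, then Step~1 and \eqref{eq:digits} would give
\begin{align*}
\Gamma/2&\le\ip{v}{y-(1+\delta/2)c\one}\\
&\le\sum_k\tau_k\big(|y\cap B_k|-(1+\delta/2)c|B_k|\big)
+4\sum_k\tau_k\big(|y\cap E_k|+2c|E_k|\big)+2\\
&\le\frac{11}\delta\sum_k\tau_kh_k+56L^2A+16A+2
\le85L^2A+\frac{11s}\delta,
\end{align*}
contrary to the definition of $\Gamma$.
\end{proof}

Next, we bound the output probabilities of each test by weights that do
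not depend on $y$.

\begin{lemma}\label{lem:weights}
Fix $k$, one of the Steps~3(b) and~3(c), and the values of
$W,z^1,\dots,z^k$. There are numbers $a(S)\ge0$, depending only on these
data, such that
\[
\sum_{S\subseteq[n]}a(S)c^{|S|}\le e^{-h_k}
\]
and such that, for every $y$, this step outputs $S$ at level $k$ with
probability at most $a(S)1_{\{S\subseteq y\}}$.
\end{lemma}

\begin{proof}
The fixed data determine $\hat v^k$ and $B_k$. For Step~3(b), put
$\theta:=\delta/2$ and $r:=(1+\theta)c|B_k|+3h_k/\delta$. If the test
succeeds, then $S\subseteq y\cap B_k$ is chosen with probability
$\theta^{|S|}(1+\theta)^{-|y\cap B_k|}$. We may therefore take
$a(S):=\theta^{|S|}(1+\theta)^{-r}$ for $S\subseteq B_k$, and $a(S):=0$
otherwise. Since $\ln(1+\theta)\ge\theta/(1+\theta)\ge\delta/3$,
\[
\sum_Sa(S)c^{|S|}=(1+\theta c)^{|B_k|}(1+\theta)^{-r}\le e^{-h_k}.
\]
This is essentially the scalar calculation of \cite{IK}.

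For Step~3(c), let $\cV'$ be the set of all $x\in\cV$ with
$c\sum_i\varphi_k(x_i-\hat v^k_i)\le A$. If $\cV'$ is empty, take $a:=0$.
Otherwise, let $\cD$ be the family of all sets that are contained in
$\{i\mid|x_i-\hat v^k_i|>\tau_k\}$ for some $x\in\cV'$. Put
$r':=2h_k+14LA/\tau_k$, and let $a$ be the indicator function of
$\{S\in\cD\mid|S|\ge r'\}$. Every possible output lies in this family.

To estimate its weight, let $\psi(R):=\max_{S\in\cD}|S\cap R|$. By
\eqref{eq:sym}, a fresh sample $W^c$ satisfies
\[
\IE[\psi(W^c)]
\le\frac2{\tau_k}\IE\Big[\max_{x\in\cV'}\sum_iW^c_i\varphi_k(x_i-\hat v^k_i)\Big]
\le\frac{2(A+2w)}{\tau_k}\le\frac{3A}{\tau_k}.
\]
Let $R:=W^p$ with $p:=2c/(1+2c)$. Deleting each element of $R$ with
probability $1/2$ gives a product measure of rate at most $c$, and it
leaves at least half of $\psi(R)$ in expectation. Hence
$\IE[\psi(R)]\le6A/\tau_k$. The function $\psi$ is nondecreasing, and
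$\cD$ is closed under taking subsets, so the inequality of \cite{Harris}
gives
\[
\IE\big[|R|\;\big|\;R\in\cD\big]=\IE\big[\psi(R)\;\big|\;R\in\cD\big]\le6A/\tau_k.
\]
Given $R\in\cD$, the probability of $R=S$ is proportional to $(2c)^{|S|}$.
By Markov's inequality,
\[
\sum_{S\in\cD}(2c)^{|S|}\le2\sum_{j\le12A/\tau_k}\binom nj2^j
\le2(1+2n)^{12A/\tau_k}\le e^{7LA/\tau_k},
\]
where we used $\ln(1+2n)\le L/2$. It follows that
$\sum_Sa(S)c^{|S|}\le2^{-r'}e^{7LA/\tau_k}\le e^{-h_k}$.
\end{proof}

It remains to account for the dependence of the $z^j$ on $y$. For this, we
use the Wills functional inequality \citep{Vitale}: every bounded centered
Gaussian process $(Z_x)$ satisfies
\begin{equation}\label{eq:wills}
\IE\Big[\exp\sup_x\big(Z_x-\tfrac12\IE[Z_x^2]\big)\Big]
\le\exp\IE\Big[\sup_xZ_x\Big].
\end{equation}
Its role as a bound on description length is explained by \cite{Mourtada}.

\begin{lemma}\label{lem:correct}
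The probability that the algorithm outputs a set that is not a witness is
at most $3\eta/8$.
\end{lemma}

\begin{proof}
By \eqref{eq:gauss}, we have $g(W)\le8\sqrt L\,\bar w/\eta$ with
probability at least $1-\eta/8$. Fix such a $W$, and recall that $W$ is
independent of $y$. Let $q_j(z)$ be the maximum, over $x\in K$, of the
density of $(x_i+\sigma_jG_i)_{i\in W}$ at $z$. By \eqref{eq:wills},
applied to $Z_x=\sum_{i\in W}G_ix_i/\sigma_j$, we have
$\int q_j\le e^{g(W)/\sigma_j}$. For every $y$, the conditional density of
$z=(z^1,\dots,z^k)$ is therefore bounded by
$q(z):=\prod_{j\le k}q_j(z^j)$, where
\[
\ln\int q\le g(W)\sum_{j\le k}\frac1{\sigma_j}
\le\frac{4\sqrt{\delta L}\,g(W)}{\tau_k}\le\frac{\delta A}{\tau_k}=h_k-s.
\]

Given that Step~1 succeeds, $y$ has the law of $Y$ conditioned on an event
of probability at least $\alpha/2$. By \eqref{eq:round}, every set $S$
that is not a witness thus satisfies $\IP(S\subseteq y)\le4c^{|S|}/\alpha$.
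Fix one of the two tests at level $k$, and let $a_z$ be its weights from
Lemma~\ref{lem:weights}. The probability that this test outputs a
non-witness is at most
\[
\int q(z)\sum_{S\text{ not a witness}}a_z(S)\,\IP(S\subseteq y)\,dz
\le e^{h_k-s}\cdot\frac4\alpha\,e^{-h_k}=\frac\eta{8L}.
\]
Summing over the $2L$ tests gives $\eta/4$, and the excluded values of $W$
contribute at most $\eta/8$.
\end{proof}

By Lemmas~\ref{lem:output} and~\ref{lem:correct}, the algorithm outputs a
witness with probability at least $1-\eta$. This proves
Theorem~\ref{thm:alg}.

\begin{thebibliography}{99}
\small

\bibitem[Alweiss et~al.(2021)]{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Ann. of Math.} 194, 2021.

\bibitem[Bednorz and Martynek(2022)]{BM}
W.~Bednorz and R.~Martynek.
The suprema of infinitely divisible processes.
\emph{Ann. Probab.} 50, 2022.

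\bibitem[Bednorz et~al.(2022)]{BMM}
W.~Bednorz, R.~Martynek, and R.~Meller.
The suprema of selector processes with the application to positive
infinitely divisible processes. Preprint, 2022.

\bibitem[Dudley(1978)]{Dudley}
R.~M. Dudley.
Central limit theorems for empirical measures.
\emph{Ann. Probab.} 6, 1978.

\bibitem[Fang and Wang(2026)]{FW}
X.~Fang and T.~Wang.
A note on a result of Chen Li: the thinning problem via the kernel method.
arXiv:2609.18458, 2026.

\bibitem[Harris(1960)]{Harris}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proc. Cambridge Philos. Soc.} 56, 1960.

\bibitem[Harvey and Olver(2014)]{HO}
N.~J.~A. Harvey and N.~Olver.
Pipage rounding, pessimistic estimators and matrix concentration.
In \emph{Proc. SODA}, 2014.

\bibitem[Impagliazzo and Kabanets(2010)]{IK}
R.~Impagliazzo and V.~Kabanets.
Constructive proofs of concentration bounds.
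In \emph{Proc. APPROX-RANDOM}, 617--631, 2010.

\bibitem[Jaggi(2013)]{Jaggi}
M.~Jaggi.
Revisiting Frank-Wolfe: projection-free sparse convex optimization.
In \emph{Proc. ICML}, 2013.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li(2026)]{Li}
C.~Li. On $p$-spread measures. arXiv:2609.08967, 2026.

\bibitem[Mossel et~al.(2022)]{MNSZ}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik.
A second moment proof of the spread lemma. Preprint, 2022.

\bibitem[Mourtada(2023)]{Mourtada}
J.~Mourtada.
Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

\bibitem[Mulzer and Shenkman(2019)]{MS}
W.~Mulzer and N.~Shenkman.
A constructive proof of a concentration bound for real-valued random
variables. arXiv:1905.01172, 2019.

\bibitem[Panconesi and Srinivasan(1997)]{PS}
A.~Panconesi and A.~Srinivasan.
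Randomized distributed edge coloring via an extension of the
Chernoff-Hoeffding bounds. \emph{SIAM J. Comput.} 26, 1997.

\bibitem[Park and Pham(2024)]{PP}
J.~Park and H.~T. Pham.
On a conjecture of Talagrand on selector processes and a consequence on
positive empirical processes. \emph{Ann. of Math.} 199, 2024.

\bibitem[Park and Talagrand(2026)]{PT}
J.~Park and M.~Talagrand.
AI's solution of Conjecture 9.1. arXiv:2609.33644, 2026.

\bibitem[Saks et~al.(2026)]{SSV}
M.~Saks, A.~Srinivasan, and R.~Valieva.
Concentration from product moments via an additional element of randomness.
arXiv:2608.04125, 2026.

\bibitem[Schmidt et~al.(1995)]{SSS}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
Chernoff-Hoeffding bounds for applications with limited independence.
\emph{SIAM J. Discrete Math.} 8, 1995.

\bibitem[Talagrand(2010)]{Tal10}
M.~Talagrand.
Are many small sets explicitly small? In \emph{Proc. STOC}, 13--36, 2010.

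\bibitem[Talagrand(2021)]{Tal21}
M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes: Decomposition
Theorems}. 2nd edition, Springer, 2021.

\bibitem[Tropp(2015)]{Tropp}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem[Vitale(1996)]{Vitale}
R.~A. Vitale.
The Wills functional and Gaussian processes.
\emph{Ann. Probab.} 24, 1996.

\end{thebibliography}

\end{document}
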